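# Multi-Robot Multitask Coverage with Global Guarantees: An Algorithm and Matching Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multitask coverage, robots with different skills are deployed to serve several demand fields at once. Existing algorithms converge to local equilibria, with no guarantee relative to the best deployment. This paper determines how well the global optimum can be approximated. Consider a fixed number $M$ of tasks on an arbitrary graph, where each robot is qualified for a subset of the tasks and service at distance $d$ costs $d^p$. We show that the best approximation ratio attainable in randomized polynomial time is $\Theta(M^{p-1})$ for $p>1$ and $\Theta(\log^pM)$ for $0<p<1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For the classical quadratic cost it is therefore linear in the number of tasks, regardless of the sizes of the team and the environment. For $p=1$ it lies between $\Omega(\log M)$ and $O(\log^2M)$. We also show that local descent has no finite guarantee, even if a quarter of the team may move at once, and we extend the algorithm to unknown demands.

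## I. Introduction

A robot in a heterogeneous team carries a fixed bundle of skills but occupies a single position. In wildfire response, for example, a vehicle with a camera and a water tank cannot be at the best observation point and the best suppression point at the same time. The tasks are thus coupled through the robots they share. A basic question is how much harder this coupling makes it to find a good deployment.

Wei, McDonald, and Srivastava [1] formulate multitask coverage on graphs. They give a federated algorithm that relocates one robot at a time and converges to a *multitask centroidal equitable partition*. Since convergence to a global optimum is not assured, they measure the regret of their learning algorithm against these equilibria. Their earlier paper [2] notes that efficient global optimization is open.

Classical coverage algorithms [3], [4] are also local. For one task and identical robots, however, global guarantees are known. With linear cost the problem is $k$-median, for which local search gives a constant ratio [5] and a recent preprint identifies the exact threshold [6]. Sadeghi, Asghar, and Smith [7] obtain a distributed constant-factor coverage algorithm. For robots with different skills, the algorithms of [8], [9] guarantee only local optimality.

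Related clustering problems capture other kinds of heterogeneity. In matroid median [10], facilities may have types and budgets, but every facility can serve every client. In non-uniform $k$-center [11], facilities differ in range; recent progress is described in [12]. For multitask coverage with linear cost and a fixed number of robot types, tree embeddings [13] and dynamic programming give a ratio logarithmic in the number of vertices. To our knowledge, no ratio independent of both the environment and the team size was known.

In this paper, we obtain such a ratio. For costs $d^p$ and arbitrary skill sets, the results are as follows.

| Exponent | Ratio achieved (Theorem 3) | NP-hard below (Theorem 5) |
|---|---|---|
| $0<p<1$ | $O(\log^pM)$ | $\Omega(\log^pM)$ |
| $p=1$ | $O(\log^2M)$ | $\Omega(\log M)$ |
| $p>1$ | $O(M^{p-1})$ | $\Omega(M^{p-1})$ |

The algorithm builds on several known ideas. Choosing representatives greedily by a fractional cost is taken from [14]. Alternating that choice with an exact dynamic program follows the round-or-cut method of [15], [16], which we implement by multiplicative weights [17]. The random partition is that of [18], used hierarchically as in [13]. The main new ingredient is Lemma 1, a clustering whose loss depends only on the local number of representatives and has the optimal order for $p\ne1$.

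This paper makes four contributions. First, we design an algorithm with the ratios above that uses no additional robots. Second, we prove lower bounds that match for every $p\neq1$. Third, we show that a deployment can have zero regret in the sense of [1], resist every move of $N/4$ of the $N$ robots, and still be worse than the optimum by an infinite factor. Finally, we obtain a global guarantee when the demands must be learned.

Sections II and III give the background and the model. Section IV presents and analyzes the algorithm, and Section V proves the negative results. Section VI treats unknown demands, and Section VII concludes.

## II. Background

### A. Graph Environment

The environment is a connected undirected graph $G=(V,E)$ with $n$ vertices, positive edge lengths, and shortest-path distance $d$. Let $B(v,r)$ be the closed ball of radius $r$ about $v$. A family of subsets of $V$ is *laminar* if any two members are disjoint or nested.

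### B. Vertex Covers and Expanders

Let $\tau(F)$ be the size of a minimum vertex cover of a graph $F$. Section V uses two published results.

**Fact 1** ([19]). *There is $\delta>0$ such that it is NP-hard to estimate $\tau(F)$ within additive error $\delta|E(F)|$ on cubic graphs $F$.*

This follows from the constant-factor hardness in [19], since $\tau(F)\ge|E(F)|/3$.

**Fact 2** (see, e.g., [20]). *There are $\theta>0$ and arbitrarily large simple cubic bipartite graphs in which every set $U$ of at most half the vertices has at least $\theta|U|$ outgoing edges.*

## III. Problem Formulation

### A. Multitask Coverage Cost

There are $N$ robots and $M$ tasks. Task $j$ has demand $\phi^j(v)\ge0$ at vertex $v$, and robot $i$ serves it from distance $x$ at cost $f_i^j(x)$. As in [1], a configuration is a vector $\eta\in V^N$. When every demand is assigned to its cheapest robot, the coverage cost is

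$$\mathcal H(\eta)=\sum_{j=1}^M\sum_{v\in V}\phi^j(v)\min_{i\in[N]}f_i^j\big(d(\eta_i,v)\big).$$

Let $\mathcal H^*=\min_\eta\mathcal H(\eta)$. An algorithm has *ratio* $\alpha$ if its output always satisfies $\mathcal H(\eta)\le\alpha\mathcal H^*$.

### B. Skills and Delays

**Assumption 1.** We are given $p>0$, $\rho\ge1$, delays $b_{ij}\in[0,\infty]$, and increasing functions $g_j:[0,\infty)\to[0,\infty)$ with $g_j(0)=0$, such that for all $x\ge0$ and $\lambda\ge1$,

$$g_j(\lambda x)\le\lambda^pg_j(x),\qquad g_j(x+b_{ij})\le f_i^j(x)\le\rho\,g_j(x+b_{ij}).$$

Here $g_j(\infty)=\infty$, and every task has a robot with finite delay.

The delay $b_{ij}$ represents the time robot $i$ needs for task $j$ after arriving. The factor $\rho$ absorbs differences in speed. The *type* of robot $i$ is $(b_{i1},\dots,b_{iM})$, and $\kappa$ denotes the number of distinct types.

The main special case is the *skill model*, in which $g_j(x)=x^p$, $\rho=1$, and $b_{ij}\in\{0,\infty\}$. Each robot is then qualified for a subset of the tasks, as in [9], and $\kappa\le2^M$.

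Define the *response distance* and its cost by

$$D_j(v,\eta)=\min_i\big(d(\eta_i,v)+b_{ij}\big),\qquad J(\eta)=\sum_{j,v}\phi^j(v)\,g_j\big(D_j(v,\eta)\big).$$

Then $J\le\mathcal H\le\rho J$, so it suffices to approximate $J^*=\min_\eta J(\eta)$.

Let $\mathcal R$ be the set of finite values of $d(u,v)+b_{ij}$. Put $I=[M]\times V\times\mathcal R$ and $c_{j,v,r}=\phi^j(v)g_j(r)$. A configuration selects the $nM$ indices

$$I(\eta)=\{(j,v,D_j(v,\eta)):j\in[M],\ v\in V\},$$

and $J(\eta)=\sum_{e\in I(\eta)}c_e$. If $c=0$, every configuration is optimal. We assume otherwise and let $c_{\min}$ be the smallest positive entry of $c$.

All computation is done at the base station. Running time counts arithmetic operations. "Polynomial" refers to $n$, $M$, $N$, and the logarithms of the ratios of the largest to the smallest positive entries of $\mathcal R$ and of $c$.

## IV. Global Multitask Coverage

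### A. The RLC Algorithm

The Reweighted Laminar Coverage (RLC) algorithm maintains a vector $q\in\mathbb R_{\ge0}^I$. The entry $q_{j,v,r}$ expresses a belief that an optimal configuration has $D_j(v,\eta)=r$. Each round builds an upper bound on $J$ tailored to $q$ and minimizes it exactly. If the minimum is too large, $q$ is corrected.

Rescale lengths, delays, and the arguments of the $g_j$ so that the smallest positive element of $\mathcal R$ is $8$. Let $K=32$ and $\Delta_s=K^s$, and let $L$ be the least integer with $\Delta_L\ge\max\mathcal R$. Set

$$A=\begin{cases}2M,&p\le1,\\(2K^p)^{1/(p-1)},&p>1,\end{cases}\qquad k_0=\lfloor\log_AM\rfloor,$$

$$\beta=8(1+\ln 2A),\qquad \epsilon_m=\frac1{16M(m+1)(m+2)}.$$

Define $h(x)=1$ for $x>1$ and, for $0\le x\le1$,

$$h(x)=\min\Big\{1,\ \beta x\sum_{k=0}^{k_0}\sum_{m=0}^{L+k_0}K^{k-m}\,\mathbf 1\big[x>\epsilon_m(A/K)^k\big]\Big\}.\tag{1}$$

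This function will bound the probability that the clustering cuts a ball of relative radius $x$.

**Representative phase.** For each task $j$ and level $\ell\in\{0,\dots,L\}$, give vertex $v$ the score

$$\psi_{j,\ell}(v)=\sum_{r\in\mathcal R}q_{j,v,r}\,h(r/\Delta_\ell).$$

Repeatedly choose an unassigned vertex of least score as a *representative*, and assign to it all unassigned vertices within distance $4\Delta_\ell$. The representative $\pi_{j,\ell}(v)$ of $v$ satisfies

$$d(v,\pi_{j,\ell}(v))\le4\Delta_\ell,\qquad\psi_{j,\ell}(\pi_{j,\ell}(v))\le\psi_{j,\ell}(v).\tag{2}$$

Let $U_\ell$ be the set of level-$\ell$ representatives of all tasks. Representatives of one task are more than $4\Delta_\ell$ apart. Hence a set of diameter at most $4\Delta_\ell$ contains at most $M$ points of $U_\ell$.

**Clustering phase.** Call each pair $(u,\ell)$ with $u\in U_\ell$ a *mark* located at $u$. Each mark receives a cluster through three operations.

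1. *Settling.* Process the levels $s=L,L-1,\dots,-k_0$. A mark $(u,\ell)$ is *pending* at level $s$ if $\ell\ge s$ and it has not settled at a level above $s$. Its *weight* at level $s$ is $A^{\ell-s}$. It *settles* at level $s$ if the marks pending at that level in $B(u,4\Delta_{s-1})$ have total weight at least $M/A$. Since $A^{k_0}\ge M/A$, it settles at some level in $\{\ell-k_0,\dots,\ell\}$. Among the locations of the marks settling at level $s$, choose a maximal set $Z_s$ of *centers* that are pairwise more than $\Delta_s/4$ apart.

2. *Contraction.* For each level $s$, give every pair $\{y,y'\}\subseteq V$ length $d(y,y')$, with the following exception. If a mark at $u$ settles at level $s-m$, $m\ge0$, with weight $\omega$, then every pair $\{u,y\}$ with $d(u,y)\le\epsilon_m\omega\Delta_{s-m}$ has length zero. Let $d_s\le d$ be the resulting shortest-path pseudometric.

3. *Partitioning.* For each level $s$, draw $\xi_s$ uniformly from $[\Delta_s/4,\Delta_s/2]$ and, independently, a uniform ordering of $Z_s$. Assign each vertex to the first center within $d_s$-distance $\xi_s$. The vertices assigned to one center form a block, and all unassigned vertices form one further block.

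If $(u,\ell)$ settles at level $t$, its *cluster* $C_\ell(u)$ is the intersection of the blocks containing $u$ at levels $t,\dots,L$.

When $p>1$, settling sends sparse marks to finer levels, so that only a constant number of centers compete for any vertex. Contraction compensates those marks by protecting larger balls around them.

**Placement phase.** For each level-$\ell$ representative $u$ of task $j$, the *test* $(j,u,\ell)$ passes if $C_\ell(u)$ contains a robot $i$ with $b_{ij}\le\Delta_\ell$. Its penalty is

$$W_{j,u,\ell}=w_{j,\ell}\sum_{v:\,\pi_{j,\ell}(v)=u}\phi^j(v),$$

where $w_{j,0}=g_j(7\Delta_1)$ and $w_{j,\ell}=g_j(7\Delta_{\ell+1})-g_j(7\Delta_\ell)$ for $\ell\ge1$. The *surrogate cost* $S(\eta)$ is the total penalty of the tests that fail under $\eta$. Define also $a\in\mathbb R^I_{\ge0}$ by

$$a_{j,u,r}=\sum_\ell W_{j,u,\ell}\,\mathbf 1\big[r>\Delta_\ell\ \text{ or }\ B(u,r)\not\subseteq C_\ell(u)\big],$$

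where the sum is over the levels at which $u$ represents task $j$.

Algorithm 1 combines these phases. The constant $\gamma$ is specified in Lemma 2.

> **Algorithm 1: RLC**
>
> Set $\hat J=c_{\min}/(8\gamma)$.
>
> 1. Set $q_e=\mathbf 1[c_e\le\hat J]$ for all $e\in I$.
> 2. Repeat for $\lfloor6nM\ln|I|\rfloor+1$ rounds:
>    - Choose the representatives for $q$.
>    - Draw the clusters, redrawing until $a^\top q\le2\gamma\,c^\top q$.
>    - Compute a minimizer $\eta$ of $S$. If $S(\eta)\le4\gamma\hat J$, return $\eta$.
>    - Otherwise set $q_e\leftarrow q_e\,\dfrac{1+a_e/(4\gamma\hat J)}{1+c_e/\hat J}$ for all $e\in I$.
> 3. Double $\hat J$ and go to line 1.

### B. Analysis of the RLC Algorithm

We first bound the probability that a ball is cut, then compare $S$ with $J$, and finally show that the reweighting terminates. Throughout, let

$$\Gamma_p(M)=\begin{cases}(\log_2 2M)^p,&0<p<1,\\(\log_2 2M)^2,&p=1,\\M^{p-1},&p>1.\end{cases}$$

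#### 1) Geometry of the clusters

**Lemma 1 (Laminar clusters).** *The clusters form a laminar family, and the following statements hold.*

1. *$C_\ell(u)\subseteq B(u,2\Delta_\ell)$ for every mark $(u,\ell)$.*
2. *$\mathbb P[B(u,x\Delta_\ell)\not\subseteq C_\ell(u)]\le h(x)$ for every mark and every $x\in[0,1]$.*
3. *There is $C_p$, depending only on $p$, such that every progression $X=\{x_0K^{-i}:i\ge0\}$ with $x_0\in(0,1]$ satisfies $\sum_{x\in X}x^{-p}h(x)\le C_p\Gamma_p(M)$.*

*Proof.* The common refinements of the partitions at levels $t,\dots,L$ are nested as $t$ varies. Every cluster is a block of one of them, so the family is laminar. The three statements are proved in five steps.

**Step 1 (Few centers are nearby):** We claim that

$$\text{every set of diameter at most }4\Delta_s\text{ has pending weight at most }2M\text{ at level }s.\tag{3}$$

This holds at level $L$. For a lower level $s-1$, let $Y$ have diameter at most $4\Delta_{s-1}$. The marks from $U_{s-1}$ contribute at most $M$. Suppose $Y$ also contains a mark, located at $u$, that was pending at level $s$ and did not settle. Then $Y\subseteq B(u,4\Delta_{s-1})$, so the weight pending in $Y$ at level $s$ was less than $M/A$. After multiplication by $A$ it is less than $M$. This proves (3).

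Since $4\Delta_{s-1}=\Delta_s/8$, the balls $B(z,4\Delta_{s-1})$ with $z\in Z_s$ are disjoint. Each has pending weight at least $M/A$. For any vertex $u$, those with $d(z,u)\le4\Delta_s/3$ lie in $B(u,2\Delta_s)$. By (3),

$$|Z_s\cap B(u,4\Delta_s/3)|\le2A.\tag{4}$$

**Step 2 (Contraction preserves large distances):** Take a simple $d_s$-shortest path from $y$ to $y'$, and let $\Lambda\ge d(y,y')$ be its length under $d$. For $t\le s$, its vertices split into at most $\Lambda/(4\Delta_t)+1$ sets of diameter at most $4\Delta_t$. By (3), the marks on the path that settle at level $t$ have total weight at most $2M(\Lambda/(4\Delta_t)+1)$.

Each zero-length pair on the path is due to a mark at one of its endpoints, and each mark accounts for at most two pairs. Since $\sum_m\epsilon_m=1/(16M)$, these pairs have total $d$-length at most

$$\sum_{m\ge0}2\epsilon_m\Delta_{s-m}\cdot2M\Big(\frac{\Lambda}{4\Delta_{s-m}}+1\Big)\le\frac\Lambda{16}+\frac{\Delta_s}4.$$

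Thus $d_s(y,y')\ge15\Lambda/16-\Delta_s/4$, and

$$d_s(y,y')\le\Delta_s\quad\Longrightarrow\quad d(y,y')\le4\Delta_s/3.\tag{5}$$

**Step 3 (Cluster radius):** Let $(u,\ell)$ settle at level $t\le\ell$. By maximality of $Z_t$, some center is within $\Delta_t/4$ of $u$, so $u$ is assigned to a center at level $t$. Its block has $d_t$-diameter at most $\Delta_t$. Statement 1 follows from (5).

**Step 4 (Cut probability):** We show that the level-$s$ partition splits a ball $Y=B(u,r)$ with probability at most $\beta r/\Delta_s$. This is trivial if $r>\Delta_s/2$. Otherwise, any center $z$ that can reach $Y$ has $d_s(z,u)\le\Delta_s$. By (4) and (5), there are at most $2A$ such centers. List them as $z_1,z_2,\dots$ in nondecreasing order of $d_s(z_i,Y)$.

Suppose $Y$ is split, and let $z_i$ be the first center in the random ordering that reaches $Y$. Then

$$d_s(z_i,Y)\le\xi_s<d_s(z_i,Y)+2r,$$

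and $z_i$ precedes $z_1,\dots,z_{i-1}$. These two independent events have probabilities at most $8r/\Delta_s$ and $1/i$. Summing over $i\le2A$ gives the claimed bound.

Now let $(u,\ell)$ settle at level $t=\ell-k$, with weight $A^k$, and let $r=x\Delta_\ell=xK^k\Delta_t$. If $x\le\epsilon_m(A/K)^k$, then $B(u,r)$ has $d_{t+m}$-diameter zero and cannot be split at level $t+m$. Otherwise it is split there with probability at most $\beta xK^{k-m}$. A union bound over $m$, together with (1), gives statement 2.

**Step 5 (Summation over scales):** For $p>1$ and $y>0$, we have $\sum_{x\in X,\,x>y}x^{1-p}\le y^{1-p}/(1-K^{1-p})$. Therefore

$$\sum_{x\in X}x^{-p}h(x)\le\frac{\beta}{1-K^{1-p}}\sum_{m\ge0}K^{-m}\epsilon_m^{1-p}\sum_{k\ge0}\Big(\frac{K^p}{A^{p-1}}\Big)^k.$$

Here $\beta$ depends only on $p$, the sum over $m$ is $O_p(M^{p-1})$, and the sum over $k$ equals $2$.

For $p\le1$, we have $k_0=0$ and $\beta=O(\log 2M)$. If $p=1$, the sum in statement 3 is at most

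$$\beta\sum_{m\ge0}K^{-m}\big(1+\log_K(1/\epsilon_m)\big)=O(\log^22M).$$

If $p<1$, its terms are at most $\min\{x^{-p},2\beta x^{1-p}\}$. These bounds decay geometrically on both sides of $x=1/(2\beta)$, so their sum is $O_p(\beta^p)$. ∎

#### 2) The surrogate cost

**Lemma 2 (Properties of the surrogate).** *Let $\gamma=224^p(1+C_p\Gamma_p(M))$. For every $q\ge0$:*

1. *$J(\eta)\le S(\eta)\le\sum_{e\in I(\eta)}a_e$ for every $\eta$ and every draw of the clusters;*
2. *$\mathbb E[a^\top q]\le\gamma\,c^\top q$;*
3. *$S$ can be minimized over $V^N$ in time $(N+1)^{2\kappa}$ times a polynomial.*

*Proof.* **Step 1 (Comparison with $J$):** Fix $j$ and $v$. Let $\ell$ be the lowest level at which the test $(j,\pi_{j,\ell}(v),\ell)$ passes, or $\ell=L+1$ if there is none. Then $D_j(v,\eta)\le7\Delta_\ell$. For $\ell\le L$ this follows from (2), statement 1 of Lemma 1, and the delay bound in the test. For $\ell=L+1$ it follows from the choice of $L$.

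If $\ell=0$, then $D_j(v,\eta)=0$, because positive elements of $\mathcal R$ are at least $8$. Otherwise the pair $(j,v)$ contributes to $S(\eta)$ at least

$$\phi^j(v)\sum_{\ell'<\ell}w_{j,\ell'}=\phi^j(v)g_j(7\Delta_\ell)\ge\phi^j(v)g_j(D_j(v,\eta)).$$

Hence $J\le S$.

For the other inequality, consider a test $(j,u,\ell)$ and put $r=D_j(u,\eta)$. The robot attaining $r$ lies in $B(u,r)$ and has delay at most $r$. The test can therefore fail only if $r>\Delta_\ell$ or $B(u,r)\not\subseteq C_\ell(u)$. In that case its penalty is counted in $a_{j,u,r}$.

**Step 2 (Expected value):** By statement 2 of Lemma 1 and then (2),

$$\mathbb E[a^\top q]\le\sum_{j,u,\ell}W_{j,u,\ell}\,\psi_{j,\ell}(u)\le\sum_{j,v,r}\phi^j(v)\,q_{j,v,r}\sum_{\ell=0}^Lw_{j,\ell}\,h(r/\Delta_\ell).$$

The inner sum vanishes for $r=0$. For $r>0$, the levels with $\Delta_\ell<r$ telescope to at most $g_j(224r)\le224^pg_j(r)$. At the other levels,

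$$w_{j,\ell}\le g_j(224\Delta_\ell)\le224^p(r/\Delta_\ell)^{-p}g_j(r).$$

By statement 3 of Lemma 1, the inner sum is at most $\gamma g_j(r)$.

**Step 3 (Exact minimization):** Extend the laminar family to a binary tree of sets with root $V$ and singleton leaves. A *count vector* specifies a number of robots of each type, so there are at most $(N+1)^\kappa$ relevant count vectors. The outcome of a test depends only on the count vector of its cluster.

For each node and count vector, compute the least total penalty of the tests in its subtree. At a leaf this is immediate. At an internal node, minimize over the divisions of the count vector between the two children, and add the penalties of the failed tests at the node. The root entry for the whole team gives a minimizer. ∎

#### 3) An upper bound on the approximation ratio

**Theorem 3 (Global guarantee).** *Under Assumption 1, RLC returns a configuration with*

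$$\mathcal H(\eta)\le16\gamma\rho\,\mathcal H^*=O_p\big(\rho\,\Gamma_p(M)\big)\,\mathcal H^*.$$

*Its expected running time is $(N+1)^{2\kappa}$ times a polynomial. In the skill model, it is polynomial for every fixed $M$.*

*Proof.* By Lemma 2 and Markov's inequality, each draw of the clusters is accepted with probability at least $1/2$. We show that the algorithm returns during any pass with $\hat J\ge2J^*$.

**Step 1 (Total weight does not grow):** Only entries with $c_e\le\hat J$ have $q_e>0$. For $x\ge0$ and $y\in[0,1]$, we have $(1+x)/(1+y)\le1+x-y/2$. An update therefore changes $\sum_eq_e$ by at most

$$\frac{a^\top q}{4\gamma\hat J}-\frac{c^\top q}{2\hat J}\le0.$$

In particular, every entry of $q$ remains at most $|I|$.

**Step 2 (Weight on the optimum grows):** Let $\eta^*$ minimize $J$, and put $P=\prod_{e\in I(\eta^*)}q_e$. Initially $P=1$, since $c_e\le J^*\le\hat J$ for $e\in I(\eta^*)$. In a round that does not return, Lemma 2 gives

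$$\sum_{e\in I(\eta^*)}a_e\ge S(\eta^*)>4\gamma\hat J.$$

Over $I(\eta^*)$, the numerators of the update thus have product greater than $2$. The denominators have product at most $\exp(J^*/\hat J)\le\exp(1/2)$. So $P$ grows by a factor greater than $2\exp(-1/2)>\exp(1/6)$. Step 1 gives $P\le|I|^{nM}$, so there are at most $6nM\ln|I|$ such rounds. The algorithm therefore returns during this pass.

**Step 3 (Summary):** The output satisfies $J(\eta)\le S(\eta)\le4\gamma\hat J$. If it is returned in the first pass, then $J(\eta)\le c_{\min}/2$, so $J(\eta)=0$. Otherwise the preceding pass failed, so $\hat J<4J^*$. In both cases $J(\eta)\le16\gamma J^*$, and $J\le\mathcal H\le\rho J$ gives the ratio. The numbers of passes and rounds are polynomial. ∎

**Remark 1 (Placement constraints).** Restricting the count vectors allowed at the leaves can forbid shared vertices, or exclude a type from part of the environment. The same proof gives the same ratio against the best admissible configuration.

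## V. Limits of Multitask Coverage

In this section, we show that the order of the ratio cannot be improved for $p\ne1$, and that local descent attains no finite ratio. Both results hold in the skill model and use one construction.

### A. Instances from Colored Graphs

Fix an integer $R\ge1$. Let $F$ be a graph with unit edge lengths, and color its vertices so that distinct vertices of the same color are more than $2R+2$ apart. Give each edge a *tail* and a *head*. We build an instance as follows.

- The environment is $F$, with its components joined by edges of length $2R+3$ that create no demand.
- There is one task for each pair of colors that occurs on an edge of $F$.
- Each edge of $F$ places one unit of demand for its task at its head.
- Each robot has a color and is qualified for the tasks containing that color.

A robot *serves* an edge if it is qualified for the edge's task and lies within distance $R$ of its head. The *anchor* of a robot is the vertex of its color within distance $R+1$ of it, if there is one. The coloring makes the anchor unique.

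**Lemma 4 (Anchors).** *A robot serves only edges incident to its anchor. For every team of $N$ robots and every configuration,*

$$\tau(F)\le N+\mathcal H(\eta)/R^p.\tag{6}$$

*Moreover, some team of $\tau(F)$ robots has $\mathcal H^*\le|E(F)|$.*

*Proof.* If a robot serves an edge, one endpoint has the robot's color and lies within $R+1$ of it. That endpoint is its anchor. Each unserved edge costs at least $R^p$. The anchors, together with one endpoint of each unserved edge, form a vertex cover, which gives (6).

Conversely, place a robot of the matching color on each vertex of a minimum cover. Every edge then costs at most $1$. ∎

### B. A Lower Bound on the Approximation Ratio

**Theorem 5 (Hardness).** *For every $p>0$ there is $C'_p>0$ such that, for every sufficiently large fixed $M$, it is NP-hard to attain ratio $C'_p\Gamma_p(M)$ in the skill model if $p\ne1$, and ratio $C'_1\log M$ if $p=1$.*

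*Proof.* Suppose an algorithm attains ratio $\alpha$, and let $F_0$ be a cubic graph. We build instances with at most $M$ tasks, which can be padded with tasks of zero demand.

**Step 1 (Estimating a vertex cover):** Suppose the number of colors of $F$ is bounded in terms of $M$. There are then polynomially many teams of at most $|V(F)|$ robots. Run the algorithm on each such team that has a qualified robot for every task, and take the least value of $N+\mathcal H(\eta)/R^p$. By Lemma 4, this estimates $\tau(F)$ within additive error

$$\alpha|E(F)|/R^p.\tag{7}$$

**Step 2 (The case $p\le1$):** Take $F=F_0$. A ball of radius $2R+2$ has fewer than $3\cdot4^{R+1}$ vertices, so greedy coloring needs at most that many colors. There are at most $9\cdot16^{R+1}$ tasks, and we may take $R=\Theta(\log M)$. By (7) and Fact 1, attaining $\alpha\le\delta R^p$ is NP-hard.

**Step 3 (The case $p>1$):** Obtain $F$ by replacing each edge of $F_0$ with a path of $2R+3$ edges. Inserting two vertices into an edge raises the vertex cover number by exactly one, so

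$$\tau(F)=\tau(F_0)+(R+1)|E(F_0)|.$$

Color $F_0$ greedily with ten colors so that distinct vertices within distance two differ. On a path whose ends have colors $x<y$, give the $i$-th interior vertex from the $x$ end the color $(x,y,i)$. Two paths with the same end colors share no endpoint. Hence equal colors in $F$ are at least $2R+3$ apart, as required.

There are at most $45(2R+3)$ tasks, and we may take $R=\Theta(M)$. By (7), we can estimate $\tau(F_0)$ within $\alpha(2R+3)|E(F_0)|/R^p$. Attaining $\alpha\le\delta R^p/(2R+3)$ is therefore NP-hard, and this threshold is $\Theta_p(M^{p-1})$. ∎

The reduction also excludes randomized polynomial-time algorithms, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Remark 2 (The number of tasks must be bounded).** If $M$ is part of the input, attaining any finite ratio is NP-hard, even on a graph with two vertices. Given a hypergraph, take its points as robots and its hyperedges as tasks, with each robot qualified for the hyperedges containing it. Demand every task at both vertices. Then $\mathcal H^*=0$ exactly when the hypergraph is 2-colorable, which is NP-complete to decide [21].

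### C. Local Descent

For identical robots and linear cost, a configuration that no single robot can improve is within a factor $5$ of optimal [5]. This fails already with two tasks. Take two vertices $x,y$ at distance $1$. Let task 1 have demand $2$ at both, and let task 2 have demand $1$ at $y$. Place a robot with both skills at $x$ and a robot with only skill 1 at $y$. The cost is $1$, each single move increases it, and the optimum is $0$.

Exchanging the two robots repairs this example. The next theorem shows that larger coordinated moves do not suffice in general.

**Theorem 6 (Local descent has no guarantee).** *There is an absolute constant $M_0$ with the following property. For every $p\ge1$, the skill model has instances with at most $M_0$ tasks, arbitrarily large $N$, and $\mathcal H^*=0$, in which some configuration of cost $3N$ cannot be improved by relocating at most $N/4$ robots.*

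*Proof.* **Step 1 (The instance):** Take a graph from Fact 2 with $\nu$ vertices on each side. Put $R=\lceil24/\theta\rceil\ge2$ and color the graph greedily as above. The number of tasks is bounded by an absolute constant.

Let $F$ consist of two identically colored copies. The heads are the left vertices of the first copy and the right vertices of the second. The remaining $N=2\nu$ vertices are the tails. Place on each tail a robot of its color. Every edge costs $1$, for a total of $3N$. The heads carry the same multiset of colors as the tails, so moving all robots to matching heads gives cost $0$.

**Step 2 (Possible gain):** Relocate at most $\nu/2$ robots. Let $X$ be the set of tails anchoring no robot, $X'$ the set of tails anchoring at least two, and $Y$ the set of heads anchoring at least one. Counting anchors gives

$$|Y|+|X'|\le|X|\le\nu/2.$$

Thus at least $N-|X|-|X'|-3|Y|\ge N-4|X|$ tails lie outside $X\cup X'$ and have no neighbor in $Y$.

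By Lemma 4, the three edges of such a tail can be served only by its single robot. If that robot occupies one of the three heads, the other two edges cost at least $2$ each. Otherwise all three cost at least $1$. In either case they cost at least $3$ in total.

**Step 3 (Forced loss):** Let $e(X,Y)$ count the edges between $X$ and $Y$. The other $3|X|-e(X,Y)$ edges at $X$ are unserved. Since $|X\cup Y|\le\nu$, Fact 2 applies in each copy and gives

$$2\big(3|X|-e(X,Y)\big)\ge3|X|+3|Y|-2e(X,Y)\ge\theta|X|.$$

These unserved edges are distinct from those counted in Step 2. The new cost is therefore at least

$$3(N-4|X|)+R\theta|X|/2\ge3N.\qquad∎$$

**Remark 3 (Consequence for coverage regret).** In a configuration that no single robot can improve, each robot is at a multitask center of the demands assigned to it. The configurations above, with their equitable partitions, are thus fixed points of the federated algorithm of [1] and incur zero regret in its sense. Theorems 5 and 6 remain valid if infinite delays are replaced by $R+1$, since unserved edges still cost at least $R^p$. All costs are then finite and strictly increasing, as [1] requires.

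## VI. Adaptive Multitask Coverage

Suppose now that the demands are unknown. As in [1], a robot at $v$ can observe $(\phi^1(v),\dots,\phi^M(v))$ with independent $\mathcal N(0,\sigma^2)$ noise in each coordinate. Taking a sample, crossing an edge, and obtaining instructions from the base station each take a bounded number of steps.

In epoch $\ell=1,2,\dots$, the team first collects samples until every vertex has $\ell^2$ of them. Each demand is estimated by its sample mean if that mean is at least $\ell^{-1/4}$, and by zero otherwise. The team then moves to the RLC configuration for these estimates and holds it for $2^\ell$ steps.

**Corollary 7 (Regret against the global optimum).** *Under Assumption 1, let $\alpha=16\gamma\rho$. For all fixed nonnegative demands,*

$$\mathbb E\Big[\sum_{t=1}^T\max\{0,\ \mathcal H(\eta_t)-3\alpha\mathcal H^*\}\Big]=O(\log^2T),$$

*where the implied constant depends on the instance, including its smallest positive demand.*

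*Proof.* Sampling and travel take $O(\ell)$ steps in epoch $\ell$, and hence $O(\log^2T)$ steps by time $T$. Each step has bounded cost.

Call epoch $\ell$ *good* if every sample mean has error less than $\ell^{-1/4}$. It fails to be good with probability at most $2nM\exp(-\ell^{3/2}/(2\sigma^2))$. These probabilities remain summable after multiplication by $2^\ell$.

For all but finitely many $\ell$, every positive demand is at least $2\ell^{-1/4}$. In a good epoch of this kind, each estimate is between $1/2$ and $3/2$ times the true demand, including when that demand is zero. Writing $\hat{\mathcal H}$ for the estimated cost, Theorem 3 gives

$$\mathcal H(\eta)\le2\hat{\mathcal H}(\eta)\le2\alpha\min_{\eta'}\hat{\mathcal H}(\eta')\le3\alpha\mathcal H^*.$$

The holding phases therefore contribute $O(1)$ in expectation. ∎

## VII. Conclusions and Future Directions

We showed that, for robots that differ in their skills, the number of tasks governs how well coverage can be approximated. The optimal ratio is $\Theta(\log^pM)$ for $0<p<1$ and $\Theta(M^{p-1})$ for $p>1$. It is attained by a base-station algorithm that also supports learning, whereas local descent attains no finite ratio.

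Several questions remain open. At $p=1$, our bounds differ by a factor of $\log M$. Differences in speed enter only through the factor $\rho$, and we do not know whether it can be removed when there are few distinct speeds. The constants are large and the algorithm has not been evaluated numerically, so a practical implementation would need further work. Finally, the lower bounds use general graphs, and planar environments may admit better ratios.

## References

[1] L. Wei, A. McDonald, and V. Srivastava, "Multi-robot multitask Gaussian process estimation and coverage," arXiv:2603.11264, 2026.

[2] L. Wei, A. McDonald, and V. Srivastava, "Multi-robot Gaussian process estimation and coverage: A deterministic sequencing algorithm and regret analysis," *ICRA*, 2021.

[3] J. Cortés, S. Martínez, T. Karataş, and F. Bullo, "Coverage control for mobile sensing networks," *IEEE Trans. Robotics and Automation*, 2004.

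[4] J. W. Durham, R. Carli, P. Frasca, and F. Bullo, "Discrete partitioning and coverage control for gossiping robots," *IEEE Trans. Robotics*, 2012.

[5] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit, "Local search heuristics for $k$-median and facility location problems," *SIAM J. Computing*, 2004.

[6] OpenAI, "The approximation threshold for metric $k$-median," preprint, github.com/openai/math, 2026.

[7] A. Sadeghi, A. B. Asghar, and S. L. Smith, "Approximation algorithms for distributed multi-robot coverage in non-convex environments," *WAFR*, 2020.

[8] M. Santos, Y. Diaz-Mercado, and M. Egerstedt, "Coverage control for multirobot teams with heterogeneous sensing capabilities," *IEEE Robotics and Automation Letters*, 2018.

[9] A. Sadeghi and S. L. Smith, "Coverage control for multiple event types with heterogeneous robots," *ICRA*, 2019.

[10] R. Krishnaswamy, A. Kumar, V. Nagarajan, Y. Sabharwal, and B. Saha, "The matroid median problem," *SODA*, 2011.

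[11] D. Chakrabarty, P. Goyal, and R. Krishnaswamy, "The non-uniform $k$-center problem," *ACM Trans. Algorithms*, 2020.

[12] J. Blauth and S. Prüßner, "Nearly optimal dilation for non-uniform $k$-center with constant-factor budget violation," arXiv:2611.17100, 2026.

[13] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Computer and System Sciences*, 2004.

[14] M. Charikar, S. Guha, É. Tardos, and D. B. Shmoys, "A constant-factor approximation algorithm for the $k$-median problem," *J. Computer and System Sciences*, 2002.

[15] D. Chakrabarty and M. Negahbani, "Generalized center problems with outliers," *ACM Trans. Algorithms*, 2019.

[16] T. Bajpai, D. Chakrabarty, C. Chekuri, and M. Negahbani, "Revisiting priority $k$-center: Fairness and outliers," *ICALP*, 2021.

[17] S. Arora, E. Hazan, and S. Kale, "The multiplicative weights update method: A meta-algorithm and applications," *Theory of Computing*, 2012.

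[18] G. Călinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SODA*, 2001.

[19] M. Chlebík and J. Chlebíková, "Complexity of approximating bounded variants of optimization problems," *Theoretical Computer Science*, 2006.

[20] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Annals of Mathematics*, 2015.

[21] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
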